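# Convexity in On-Demand Rental Networks: A Short Proof under a Corrected Cost Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the rental network of Benjaafar, Jiang, Li, and Li (2022). A fixed, divisible fleet is repositioned periodically, unmet demand is lost, and the fraction of rentals that end in a period does not depend on their origin. Their main theorem asserts that the cost functions are convex, have an exact convex reformulation, and obey certain marginal cost bounds. We show that this theorem is false as printed, because its cost assumption admits nonconvex instances. We then prove all of its conclusions under a corrected cost condition. The proof carries two exchange inequalities through the recursion and needs no derivative calculations. The corrected condition follows from the original one if every rental lasts one period, or if there is a common lost sales penalty no smaller than the largest discounted repositioning cost. When every penalty is at least the largest repositioning cost, the condition is also necessary for the conclusions to hold for all horizons and distributions. For a common penalty, we determine exactly which parameter values make the printed theorem true.

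**Keywords:** rental networks • inventory repositioning • convexity • lost sales • exchange arguments

## 1. Introduction

In a one-way rental service, customers take units from one location and return them, after a random time, to another. The operator can pay to move idle units or risk losing demand. Benjaafar et al. (2022) model this trade-off as a dynamic program. They describe the optimal policy through a region in which no repositioning takes place, and they design a cutting-plane algorithm. Both results depend on their Theorem 1, which states that the cost functions are convex.

Convexity is not automatic, because sales are the minimum of inventory and demand. It follows once one shows that an operator who could turn customers away would never do so. The original proof argues this through three propositions and four lemmas on directional derivatives and perturbed repositioning flows.

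We make two contributions, both under the original assumption that the return fraction does not depend on the origin.

- **A short proof.** Under a cost condition (Assumption 3), we prove every conclusion of the theorem, with a smaller Lipschitz constant. We split a period into a rental step and a return-and-repositioning step. Each step preserves convexity and two exchange inequalities, and each inequality is verified by writing down one feasible decision.

- **A correction.** The printed theorem is false (Example 1), so its hypothesis has to change. Our condition follows from the printed one for one-period rentals, and for a common penalty no smaller than the largest discounted repositioning cost. It cannot be weakened when all penalties are at least the largest repositioning cost. For a common penalty, a short variant of the proof covers the remaining parameter values at which the printed theorem is true.

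One range is not fully classified. If rentals can last several periods, the penalties differ, and some penalty is below the largest repositioning cost, we prove only that our condition is sufficient.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat convexity and the optimal policy. Section 6 addresses necessity, and Section 7 concludes. Proofs are in the appendix.

### 1.1. Notation

We write $e$ for the all-ones vector and $e_i$ for the $i$th unit vector. Inequalities, minima, positive parts, and the product $\circ$ are taken componentwise. The state space is
$$\Delta=\{(x,\gamma)\in\mathbb R^n_+\times\mathbb R^n_+ : e^\top x+e^\top\gamma=N\}.$$
A direction is *feasible* at a state if a small step along it stays in $\Delta$. We write $f'(x,\gamma;z,\eta)$ for the one-sided derivative of $f$ along $(z,\eta)$.

## 2. Literature Review

Li and Tao (2010) study repositioning between two locations. He et al. (2020, Lemma 1) give a convex reformulation for a general network in which every rental lasts one period. Jiang et al. (2025) study base-stock policies and, under a cost condition, reduce their offline problem to a linear program. Regions of inaction also arise in portfolio and capacity problems (Constantinides 1979, Eberly and Van Mieghem 1997).

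The closest work is Benjaafar et al. (2022). To our knowledge, it contains the only earlier proof of convexity for this model with ongoing rentals. We take two ideas from it. The first is to treat sales as a decision variable, a device also used by He et al. (2020) and, for lost sales systems, by Zipkin (2008). The second is to include marginal cost bounds in the induction hypothesis. Our exchange inequalities are finite-difference variants of their bounds. Our proof of the policy structure also follows theirs, and is included for completeness.

The simplification has two sources. We derive the bounds from the relaxed sales problem itself, which removes the case analysis of the derivatives of the state update. We also treat returns and repositioning together, using a transportation plan that records the destination of every unit. A single matrix formula then replaces their flow perturbation lemma. We use none of their results.

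## 3. Problem Formulation

There are $n\ge2$ locations and $N>0$ divisible units. In state $(x,\gamma)\in\Delta$, the quantity $x_i$ is on hand at location $i$, and $\gamma_i$ is out on rentals that began at $i$. A lost sale at $i$ costs $\beta_i>0$, and the discount factor is $\rho\in[0,1)$.

Moving a unit from $i$ to $j$ costs $c_{ij}\ge0$. These costs satisfy the triangle inequality, and $c_{ii}=0$. A net change $z$ in inventory, with $e^\top z=0$, costs
$$C(z)=\min\Big\{\sum_{i,j}c_{ij}w_{ij} : w\ge0,\ \sum_i w_{ij}-\sum_k w_{jk}=z_j\ \text{ for all } j\Big\}.\tag{1}$$
Let $\bar c_j=\max_k c_{kj}$, $c_{\max}=\max_j\bar c_j$, and $c_{\min}=\min_{i\ne j}c_{ij}$. Let $\beta_{\min}$ and $\beta_{\max}$ be the smallest and largest penalties.

In period $t$, the operator first moves the on-hand inventory from $x$ to a target $y$. A demand vector $d\ge0$ then arrives, and sales are $\omega^*=\min(y,d)$. Finally, a fraction $p_{ij}\ge0$ of all units rented from $i$ is returned to $j$. Write $P=(p_{ij})$. The pair $(d,P)$ has law $\mu_t$, is independent across periods, and satisfies $\mathbb E\,e^\top d<\infty$.

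With $v_{T+1}=0$, the optimality equations are
$$v_t=\mathcal Mu_t,\qquad(\mathcal Mu)(x,\gamma)=\min_{y\ge0,\ e^\top y=e^\top x}\ \{C(y-x)+u(y,\gamma)\},\tag{2}$$
$$u_t(y,\gamma)=\mathbb E_{\mu_t}\,U_t(y,\gamma,d,P),\tag{3}$$
$$U_t(y,\gamma,d,P)=\beta^\top(d-\omega^*)+\rho\,v_{t+1}\big(y-\omega^*+P^\top(\gamma+\omega^*),\ (\gamma+\omega^*)\circ(e-Pe)\big).\tag{4}$$

Benjaafar et al. (2022) state their theorem under the next two assumptions.

**Assumption 1.** *There is a constant $p_{\min}\in(0,1]$ such that, in every period, $Pe=pe$ for a random scalar $p\in[p_{\min},1]$.*

**Assumption 2.** *For all $i$, $\rho c_{\max}-c_{\min}\le p_{\min}(\beta_i-c_{\min})$.*

These assumptions do not imply convexity.

**Example 1.** Take $n=T=2$, $N=1$, $\rho=p_{\min}=1/2$, $c_{12}=c_{21}=1$, and $\beta=(1,10)$. In both periods let $d=(1/4,1)$ and $P=I/2$. Assumptions 1 and 2 hold.

In period 2, moving a unit to location 2 saves 10 and costs at most 2, including any sale lost at location 1. Every on-hand unit therefore goes to location 2, and
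$$v_2(x,\gamma)=\tfrac14+x_1+10(\gamma_1+\gamma_2).$$
In period 1, take $y=(s,1-s)$ and $\gamma=0$, and put $m=\min(s,1/4)$. Lost sales cost $\frac14-m+10s$. The next state has $x_1=s-m/2$ and $\gamma_1+\gamma_2=(m+1-s)/2$. Hence
$$u_1((s,1-s),0)=\tfrac{23}{8}+8s+\tfrac54\min(s,\tfrac14),$$
which is not convex in $s$.

In this example, a cheap rental ties up a unit that is needed for an expensive one. The original argument misses this in the proof of its Proposition EC.3, where $\beta^\top\xi$ is replaced by $\beta^\top\eta$ on the basis of $e^\top\xi=e^\top\eta$. The proof of its Proposition EC.2 also uses $\rho c_{\max}\le\beta_i$, which Assumption 2 does not imply when $\beta_i<c_{\min}$.

To state the corrected condition, define
$$\theta_{ij}(p)=\rho\Big[p\,\bar c_j-c_{ij}+(1-p)\big(\beta_j+\rho c_{\max}\mathbf 1_{\{i\ne j\}}\big)\Big].\tag{5}$$
This bounds the future cost of renting out a unit at $i$ that would otherwise be moved to $j$ in the next period. The move from $i$ is saved, and the returned fraction $p$ is sent to $j$ instead. The rest may miss a sale at $j$ and may come back at a worse location.

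**Assumption 3.** *We have $\rho c_{\max}\le\beta_{\min}$, and $\theta_{ij}(p_{\min})\le\beta_i$ for all $i\ne j$.*

**Proposition 1.** *Assumption 3 holds if $\rho c_{\max}\le\beta_{\min}$ and*
$$\rho c_{\max}-c_{\min}+(1-p_{\min})(\beta_{\max}-\beta_{\min})\le p_{\min}(\beta_{\min}-c_{\min}).\tag{6}$$
*In particular, Assumption 2 implies Assumption 3 if $p_{\min}=1$, or if all penalties have a common value that is at least $\min(c_{\min},\rho c_{\max})$.*

## 4. Convexity of $u_t$ and $v_t$

### 4.1. The Finite-Horizon Problem

**Theorem 1.** *Under Assumptions 1 and 3, the functions $u_t$ and $v_t$ are convex and continuous on $\Delta$ for $t=1,\dots,T$. In addition, the following hold at every $(y,\gamma)\in\Delta$.*

*(a) For every realization $(d,P)$, the quantity $U_t(y,\gamma,d,P)$ is the optimal value of the convex program*
$$\begin{aligned}\min_{\omega,\ (x',\gamma')\in\Delta}\quad&\beta^\top(d-\omega)+\rho\,v_{t+1}(x',\gamma')\\ \text{subject to}\quad&x'=y-\omega+P^\top(\gamma+\omega),\\ &\gamma'=(\gamma+\omega)\circ(e-Pe),\\ &\omega\le y,\qquad\omega\le d.\end{aligned}\tag{7}$$

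*(b) $|u_t'(y,\gamma;\pm\eta,\mp\eta)|\le\beta^\top\eta$ for every feasible direction $(\pm\eta,\mp\eta)$ with $\eta\ge0$.*

*(c) $u_t'(y,\gamma;0,z)\le(\rho c_{\max}/2)\|z\|_1$ for every feasible direction $(0,z)$.*

*(d) $u_t$ is Lipschitz on $\Delta$ in the Euclidean norm, with constant $\sqrt{2n}\,\beta_{\max}$.*

These are the conclusions of Theorem 1 of Benjaafar et al. (2022), except that (d) is stronger. They state it on the interior of $\Delta$, with constant $\frac32\sqrt{2n}\,\beta_{\max}$.

The full proof is in Appendix A.2, and we outline it here. Put $\kappa=\rho c_{\max}$. Let $\mathcal F$ be the set of convex functions $f:\Delta\to\mathbb R$ that satisfy the following two inequalities for states in $\Delta$:
$$f(x-\eta,\gamma+\eta)\le f(x,\gamma)+\beta^\top\eta\qquad\text{if }0\le\eta\le x,\tag{F1}$$
$$f(x',\gamma')\le f(x,\gamma)+\kappa\,e^\top(\gamma-\gamma')^+\qquad\text{if }x'\ge x.\tag{F2}$$
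Inequality (F1) says that renting out a unit at $i$ adds at most $\beta_i$ to the cost. Inequality (F2) says that changing the status of a rented unit in any way adds at most $\kappa$.

Lemma A.2 shows that returns and repositioning preserve $\mathcal F$. Lemma A.3 shows that the rental step does too, because (F1) makes it optimal to serve all the demand one can. Induction gives $u_t\in\mathcal F$, and (b)–(d) are then read off from (F1) and (F2).

### 4.2. The Infinite-Horizon Problem

Suppose that $\mu_t$ does not depend on $t$. The recursion (2)–(4) is then a $\rho$-contraction in the supremum norm. Its fixed point $v$ is the infinite-horizon value function and is the uniform limit of the finite-horizon ones. Define $U$ and $u$ from $v$ by (4) and (3), so that $v=\mathcal Mu$.

**Theorem 2.** *Under Assumptions 1 and 3, all conclusions of Theorem 1 hold for $u$, $v$, and $U$.*

## 5. The Optimal Repositioning Policy

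For a function $u$ and a vector $\gamma\ge0$ with $e^\top\gamma\le N$, the *no-repositioning set* is
$$\Omega_u(\gamma)=\{x:(x,\gamma)\in\Delta,\ (\mathcal Mu)(x,\gamma)=u(x,\gamma)\}.$$
Under Assumptions 1 and 3, the following result applies to each $u_t$ and to the stationary function $u$.

**Theorem 3** (Benjaafar et al. 2022). *If $u$ is convex and continuous on $\Delta$, then $\Omega_u(\gamma)$ is nonempty, compact, and connected. For $x\in\Omega_u(\gamma)$, the target $y=x$ is optimal in (2). For any other $x$, some optimal target lies on the boundary of $\Omega_u(\gamma)$.*

## 6. Necessity of the Cost Condition

Call the parameters $(\rho,p_{\min},c,\beta)$ *regular* if the conclusions of Theorem 1 hold for every horizon and all distributions satisfying Assumption 1.

**Theorem 4.**

*(a) If $\beta_{\min}\ge c_{\max}$, the parameters are regular if and only if Assumption 3 holds.*

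*(b) If all penalties equal $\beta_0$ and Assumption 2 holds, the parameters are regular if and only if $\beta_0\ge\rho c_{\max}$ or $\rho\le1/2$.*

*In both parts, parameters that are not regular admit a deterministic instance in which $u_1$ is not convex.*

Thus we prove the printed theorem at every parameter value where it is true in each of three regimes: $\beta_{\min}\ge c_{\max}$, a common penalty, and (by Proposition 1) $p_{\min}=1$.

## 7. Conclusion

Under origin-independent return fractions and Assumption 3, convexity of the repositioning problem follows from two exchange inequalities. The same argument identifies what the printed cost assumption overlooks: a rental at one location can displace a more valuable rental at another. We leave open the exact condition for unequal penalties with $p_{\min}<1$ and $\beta_{\min}<c_{\max}$.

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall, Englewood Cliffs, NJ).

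Benjaafar S, Jiang D, Li X, Li X (2022) Dynamic inventory repositioning in on-demand rental networks. *Management Sci.* 68(11):7861–7878.

Boyd S, Vandenberghe L (2004) *Convex Optimization* (Cambridge University Press, Cambridge, UK).

Constantinides GM (1979) Multiperiod consumption and investment behavior with convex transactions costs. *Management Sci.* 25(11):1127–1137.

Eberly JC, Van Mieghem JA (1997) Multi-factor dynamic investment under uncertainty. *J. Econom. Theory* 75(2):345–387.

He L, Hu Z, Zhang M (2020) Robust repositioning for vehicle sharing. *Manufacturing Service Oper. Management* 22(2):241–256.

Jiang H, Sun C, Shen ZJM (2025) Spatial supply repositioning with censored demand data. Preprint, arXiv:2501.19208.

Li Z, Tao F (2010) On determining optimal fleet size and vehicle transfer policy for a car rental company. *Comput. Oper. Res.* 37(2):341–350.

Zipkin P (2008) On the structure of lost-sales inventory models. *Oper. Res.* 56(4):937–944.

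## Appendix

We use two textbook facts.

- *Flow decomposition.* A nonnegative flow is a sum of flows along cycles and along paths from nodes with net outflow to nodes with net inflow (Ahuja et al. 1993, Section 3.5).
- *Partial minimization.* Minimizing a jointly convex function over some of its variables, subject to jointly convex constraints, gives a convex function of the others (Boyd and Vandenberghe 2004, Section 3.2.5).

### A.1. Properties of the Repositioning Cost

A *plan from $x$ to $y$* is a matrix $W\ge0$ with $We=x$ and $W^\top e=y$. Its cost is $c\cdot W=\sum_{i,j}c_{ij}w_{ij}$.

**Lemma A.1.**

*(i) $C$ is positively homogeneous and subadditive, and $0\le C(z)\le c_{\max}e^\top z^+$. Hence $C$ is convex and continuous.*

*(ii) If $x,y\ge0$ and $e^\top x=e^\top y$, then $C(y-x)$ is the least cost of a plan from $x$ to $y$.*

*(iii) If $u$ is convex and continuous on $\Delta$, then so is $\mathcal Mu$.*

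*Proof.* (i) Flows in (1) can be scaled and added. For the upper bound, ship directly from the locations with $z_i<0$ to those with $z_j>0$.

(ii) Every plan is feasible in (1). Conversely, decompose an optimal flow, discard its cycles, and replace each path by a direct arc. By the triangle inequality, the cost does not rise. Putting $\min(x_i,y_i)$ on the diagonal gives a plan.

(iii) Convexity follows by partial minimization. By (ii), $(\mathcal Mu)(x,\gamma)$ is the minimum of $\sum_{i,j}c_{ij}x_iq_{ij}+u(Q^\top x,\gamma)$ over the fixed compact set of stochastic matrices $Q$. This gives continuity. ∎

### A.2. Proof of Theorem 1

We first note that every $f\in\mathcal F$ is Lipschitz. Take states $s=(x,\gamma)$ and $s'=(x',\gamma')$, and put $\eta=(x-x')^+$. Apply (F1) from $s$ to $(x-\eta,\gamma+\eta)$, and (F2) from there to $s'$. This gives
$$f(s')-f(s)\le\beta^\top\eta+\kappa\,e^\top(\gamma+\eta-\gamma')^+\le(\beta_{\max}+\kappa)\,e^\top(s-s')^+=\tfrac12(\beta_{\max}+\kappa)\|s-s'\|_1.\tag{A.1}$$

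We also note that Assumption 3 gives
$$\theta_{ij}(p)\le\beta_i\qquad\text{for all }i,j\text{ and all }p\in[p_{\min},1].\tag{A.2}$$
Indeed, $\theta_{ii}(p)\le p\kappa+(1-p)\beta_i\le\beta_i$. For $i\ne j$, the function $\theta_{ij}$ is affine, with $\theta_{ij}(p_{\min})\le\beta_i$ and $\theta_{ij}(1)\le\kappa\le\beta_i$.

**Lemma A.2** (Returns and repositioning). *Suppose Assumption 3 holds. Let $u\in\mathcal F$, and let $P\ge0$ satisfy $Pe=pe$ with $p\in[p_{\min},1]$. Then*
$$G(x,\gamma)=\rho\,(\mathcal Mu)\big(x+P^\top\gamma,\ (1-p)\gamma\big)$$
*belongs to $\mathcal F$.*

*Proof.* Convexity follows from Lemma A.1(iii). Fix $(x,\gamma)$, and write $z=x+P^\top\gamma$ and $\zeta=(1-p)\gamma$. Let $y$ be an optimal target at $(z,\zeta)$, and let $W$ be a cheapest plan from $z$ to $y$.

*(F1).* Replacing $(x,\gamma)$ by $(x-\eta,\gamma+\eta)$ changes $(z,\zeta)$ to $(z-\eta+P^\top\eta,\ \zeta+(1-p)\eta)$. Since $\eta\le x\le z$, we can scale down the rows of $W$ to get a matrix $R$ with $0\le R\le W$ and $Re=\eta$. Put $\xi=R^\top e\le y$.

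The matrix
$$W'=W-R+P^\top R$$
sends each returned unit to the destination it had in $W$. It is a plan from $z-\eta+P^\top\eta$ to $y-(1-p)\xi$, and
$$c\cdot W'-c\cdot W=\sum_{i,j}r_{ij}\Big(\sum_kp_{ik}c_{kj}-c_{ij}\Big)\le\sum_{i,j}r_{ij}\,(p\,\bar c_j-c_{ij}).$$
Now apply (F1) to $u$ with the vector $(1-p)\xi$, and then apply (F2). Since $r_{jj}\le\eta_j$, we have $(\xi_j-\eta_j)^+\le\sum_{i\ne j}r_{ij}$. Therefore
$$\begin{aligned}u\big(y-(1-p)\xi,\ \zeta+(1-p)\eta\big)-u(y,\zeta)&\le(1-p)\big[\beta^\top\xi+\kappa\,e^\top(\xi-\eta)^+\big]\\&\le(1-p)\sum_{i,j}r_{ij}\big(\beta_j+\kappa\mathbf 1_{\{i\ne j\}}\big).\end{aligned}$$
Adding the two estimates, multiplying by $\rho$, and using (A.2), we get
$$G(x-\eta,\gamma+\eta)-G(x,\gamma)\le\sum_{i,j}r_{ij}\,\theta_{ij}(p)\le\beta^\top\eta.$$

*(F2).* Let $(x',\gamma')\in\Delta$ with $x'\ge x$, and put $m=e^\top(\gamma-\gamma')^+$. From the inventory $z'=x'+P^\top\gamma'$, choose the target $y'=y+(1-p)(x'-x)\ge y$. The vector
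$$(y'-z')-(y-z)=P^\top(\gamma-\gamma')-p(x'-x)$$
sums to zero, so $y'$ is feasible. Its positive part sums to at most $pm$. By Lemma A.1(i), the repositioning cost rises by at most $p\,c_{\max}m$. By (F2) for $u$,
$$u(y',(1-p)\gamma')\le u(y,\zeta)+(1-p)\kappa m.$$
Thus $G(x',\gamma')-G(x,\gamma)\le\rho\,[p\,c_{\max}+(1-p)\kappa]\,m\le\kappa m$. ∎

**Lemma A.3** (Rentals). *Let $G\in\mathcal F$ and $d\ge0$. Define*
$$H(y,\gamma)=\min_{-\gamma\le\omega\le\min(y,d)}\ \big\{\beta^\top(d-\omega)+G(y-\omega,\gamma+\omega)\big\}.\tag{A.3}$$
*Then $\omega^*=\min(y,d)$ attains the minimum, and $H\in\mathcal F$.*

*Proof.* Raising a feasible $\omega$ to $\omega^*$ lowers the first term by $\beta^\top(\omega^*-\omega)$. By (F1), it raises the second term by at most the same amount. So $\omega^*$ is optimal. Convexity of $H$ follows by partial minimization.

*(F1).* At $(y-\eta,\gamma+\eta)$, the choice $\omega^*-\eta$ is feasible. It leaves the argument of $G$ unchanged and raises the first term by $\beta^\top\eta$.

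*(F2).* At $(y',\gamma')$ with $y'\ge y$, the choice $\omega^*$ is still feasible. It leaves the first term unchanged. By (F2) for $G$, it raises the second term by at most $\kappa\,e^\top(\gamma-\gamma')^+$. ∎

*Proof of Theorem 1.* Put $u_{T+1}=0\in\mathcal F$, so that $v_{T+1}=\mathcal Mu_{T+1}$. Suppose $u_{t+1}\in\mathcal F$. For a realization $(d,P)$, build $G$ from $u_{t+1}$ as in Lemma A.2, and $H$ from $G$ as in Lemma A.3. Since $\omega^*$ is optimal in (A.3), equation (4) reads $U_t(\cdot,\cdot,d,P)=H\in\mathcal F$.

The function $U_t$ is continuous in $(d,P)$ and lies between $0$ and $\beta^\top d+\max v_{t+1}$, so it is integrable. The inequalities defining $\mathcal F$ are preserved by expectation, and hence $u_t\in\mathcal F$. By induction, (A.1), and Lemma A.1(iii), all $u_t$ and $v_t$ are convex and continuous.

(a) If $p<1$, the requirement $\gamma'\ge0$ forces $\omega\ge-\gamma$, so (7) is the same program as (A.3). If $p=1$, program (7) may admit further vectors $\omega$, but none is better than $\omega^*$. To see this, let a feasible $\omega$ lead to $(x',0)$, and put $\eta=\omega^*-\omega\ge0$. Then $\omega^*$ saves $\beta^\top\eta$ and leads to $(x'-\eta+P^\top\eta,\,0)$. Using the target that is optimal at $(x',0)$ raises the discounted future cost by at most
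$$\rho\,C(\eta-P^\top\eta)\le\kappa\,e^\top\eta\le\beta^\top\eta.$$

(b) For $0\le\eta\le y$, inequalities (F1) and (F2) give
$$-\kappa\,e^\top\eta\le u_t(y-\eta,\gamma+\eta)-u_t(y,\gamma)\le\beta^\top\eta.$$
Since $\kappa\le\beta_{\min}$, the difference quotients in both directions are at most $\beta^\top\eta$ in absolute value. They converge by convexity.

(c) A feasible direction $(0,z)$ has $e^\top z=0$. For small $\epsilon>0$, (F2) gives
$$u_t(y,\gamma+\epsilon z)-u_t(y,\gamma)\le\epsilon\kappa\,e^\top(-z)^+=\epsilon\kappa\|z\|_1/2.$$

(d) Combine (A.1) with $\kappa\le\beta_{\max}$ and $\|\cdot\|_1\le\sqrt{2n}\,\|\cdot\|_2$. ∎

### A.3. Other Proofs

*Proof of Proposition 1.* Write $p=p_{\min}$. Inequality (6) rearranges to $\kappa+(1-p)(\beta_{\max}-c_{\min})\le\beta_{\min}$. For $i\ne j$ we have $c_{ij}\ge(1-p)c_{\min}$, so
$$\theta_{ij}(p)\le p\kappa+(1-p)(\beta_j+\kappa-c_{\min})^+=\max\{p\kappa,\ \kappa+(1-p)(\beta_j-c_{\min})\}\le\beta_{\min}.$$
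If $p=1$ or the penalties are equal, then (6) is Assumption 2. Its rearranged form gives $\kappa\le\beta_{\min}$ when $p=1$ or $\beta_{\max}\ge c_{\min}$. ∎

*Proof of Theorem 2.* The $T$-period value functions converge uniformly to $v$. By (3) and (4), the corresponding functions $u_1\in\mathcal F$ converge uniformly to $u$. The set $\mathcal F$ is closed under limits, so $u\in\mathcal F$. Since $v=\mathcal Mu$, the proof of Theorem 1 applies with $u$ in place of both $u_{t+1}$ and $u_t$. ∎

*Proof of Theorem 3.* Fix $\gamma$ and suppress it. Write $v=\mathcal Mu$ and $\Omega=\{x:v(x)=u(x)\}$, which is compact by continuity. Let $Y(x)$ be the nonempty convex set of optimal targets from $x$. By definition, $x\in Y(x)$ exactly when $x\in\Omega$. If $y\in Y(x)$, then every target $y'$ satisfies
$$u(y)\le C(y'-x)-C(y-x)+u(y')\le C(y'-y)+u(y').$$
Thus $Y(x)\subseteq\Omega$, and $\Omega$ is nonempty.

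Let $x\notin\Omega$ and $y\in Y(x)$. Let $z$ be the first point of $\Omega$ on the segment from $x$ to $y$. Then $z$ is a boundary point of $\Omega$. It is also optimal, because homogeneity gives
$$C(z-x)+u(z)\le C(z-x)+C(y-z)+u(y)=C(y-x)+u(y).$$

Finally, suppose that $\Omega$ is the union of disjoint nonempty compact sets $A_1$ and $A_2$. The sets
$$X_k=\Big\{x:\min_{y\in A_k}[C(y-x)+u(y)]=v(x)\Big\}\supseteq A_k,\qquad k=1,2,$$
are closed and cover the simplex of inventories. They are disjoint, because the connected set $Y(x)\subseteq\Omega$ cannot meet both $A_1$ and $A_2$. This contradicts the connectedness of the simplex. ∎

*Proof of Theorem 4.* **Sufficiency.** Theorem 1 and Proposition 1 cover everything except the case $\beta_0<\rho c_{\max}$, $\rho\le1/2$ of part (b). In that case, define $\mathcal F$ with $\kappa=\beta_0$. Lemma A.3 and (A.1) hold for any $\kappa\ge0$, so we need a replacement for Lemma A.2.

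Write $D(s,s')=e^\top(s-s')^+$. By (A.1), each $u\in\mathcal F$ satisfies $u(s')-u(s)\le2\beta_0D(s,s')$. The function $\mathcal Mu$ satisfies the same bound. Indeed, take an optimal plan from $x$ to $y$, scale its rows down to the sums $\min(x,x')$, and add $(x'-x)^+$ to the diagonal. The new plan starts from $x'$ and costs no more. Its target $y'$ has $e^\top(y-y')^+\le e^\top(x-x')^+$, which gives the bound.

The map $(x,\gamma)\mapsto(x+P^\top\gamma,(1-p)\gamma)$ is linear, has nonnegative coefficients, and preserves totals. It therefore does not increase $D$, and
$$G(s')-G(s)\le2\rho\beta_0D(s,s')\le\beta_0D(s,s').$$
This implies (F1) and (F2), and $G$ is convex as before.

The proof of Theorem 1 now goes through. In the case $p=1$ of (a), the two next states have $D\le e^\top\eta$, so the bound on $\mathcal Mu$ replaces the bound on $C$. Part (c) holds because $\kappa<\rho c_{\max}$.

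**Necessity.** In period 1, let $d=(N/2)e_i$, and let every row of $P$ equal $p\,e_k^\top$. If $v_2(x,\gamma)=a^\top x+b^\top\gamma$ on the states reached from $\gamma=0$, then
$$u_1(y,0)=\beta_iN/2+\rho\,a^\top y+\delta\min(y_i,N/2),\qquad\delta=\rho\,[p\,a_k+(1-p)b_i-a_i]-\beta_i.$$
This is not convex if $\delta>0$. We choose $i$, $k$, $p$, and the later periods to make $\delta$ positive.

(a) Since $\beta_{\min}\ge c_{\max}$, a failure of Assumption 3 means that $\theta_{ij}(p_{\min})>\beta_i$ for some $i\ne j$. Choose $k,g,h$ with $c_{kj}=\bar c_j$ and $c_{hg}=c_{\max}$. Take $T=3$, with demand $Ne_j$ in period 2 and $Ne_g$ in period 3. At the end of period 2, all rentals from $j$ return to $g$, and all others return to $h$.

Because $\beta_{\min}\ge c_{\max}$, it is optimal to move every on-hand unit to $g$ in period 3 and to $j$ in period 2. This gives, in turn,
$$v_3=\sum_lc_{lg}x_l+\beta_g\,e^\top\gamma,$$
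$$u_2=\sum_{l\ne j}(\beta_j+\rho c_{lg})y_l+\beta_j\,e^\top\gamma+\rho c_{\max}\sum_{l\ne j}\gamma_l,$$
$$v_2=\sum_lc_{lj}x_l+\beta_j\,e^\top\gamma+\rho c_{\max}\sum_{l\ne j}\gamma_l.$$
With $p=p_{\min}$, we obtain $\delta=\theta_{ij}(p_{\min})-\beta_i>0$.

(b) Suppose $\beta_0<\rho c_{\max}$ and $\rho>1/2$. Take $p=1$, and choose $k,i$ with $c_{ki}=c_{\max}$. In periods $2,\dots,T$, let $d=Ne_i$ and $P=I$. Put $B_{T+1}=0$ and $B_t=\beta_0+\rho B_{t+1}$. We claim that
$$v_t(x,0)=\sum_l\min(c_{li},B_t)\,x_l\qquad\text{for }t\ge2.$$
We use backward induction. A unit at $i$ costs nothing. A unit at $l\ne i$ costs $c_{li}$ if it is moved to $i$. Otherwise, by the triangle inequality, it is best left in place, at cost $\min(\beta_0+\rho c_{li},B_t)$. The number $\beta_0+\rho c_{li}$ is a convex combination of $c_{li}$ and $\beta_0/(1-\rho)\ge B_t$, so it is at least $\min(c_{li},B_t)$. This proves the claim.

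Hence $\delta=\rho\min(c_{\max},B_2)-\beta_0$. This is positive for large $T$, because $\rho B_2\to\rho\beta_0/(1-\rho)>\beta_0$.

In both constructions, $u_1$ depends continuously on the demand vectors. The zero demands can therefore be replaced by small positive ones without restoring convexity. ∎
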